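\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\Th}{\mathrm{Th}}

\begin{document}

\title{The Worst-Case Price of Retrying\\ in Fixed-Weight Medium Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the slotted medium access algorithm of Shah, Shin and Tetali, a successful node keeps the medium for a mean time equal to its weight, and a node that collides is silent in the next slot. Suppose that it instead retries with probability $q\in(0,1)$, a natural way to speed up contention. We ask how this changes the weights needed to serve a given demand. Weights are constant in time and at least $2$, and they may be chosen with full knowledge of the interference graph and the demand.

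Without retries the schedule turns out to be an exactly reversible Markov chain, and weights up to $6^{n/\varepsilon}$ serve every demand of load $1-\varepsilon$ on every graph with $n$ nodes. Our main result is that, for each fixed $q\in(0,1)$, the worst-case weight needed at load $1-n^{-3}$ is $\exp(2^{\Theta(n)})$. When all nodes have the same weight $W$, retries have two further effects. For every large $W$, a constant fraction of the throughput is lost on some graph of bounded degree. And on some graphs with independent sets of linear size, only $O(1)$ nodes succeed per slot on average, even with $W=\exp(n^{10})$. All constants depend on $q$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be the interference graph of a single-hop wireless network with $n$ nodes. In each time slot a set $a\subseteq V$ of nodes attempts to transmit. The set $\sigma=\sigma(a)$ of \emph{successful} nodes consists of the members of $a$ with no neighbor in $a$. The other members of $a$ \emph{collide}. Since $\sigma$ is an independent set, long-run service rates lie in the capacity region $\Lambda$, the convex hull of the indicator vectors of independent sets.

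Shah, Shin and Tetali \cite{SST} gave a distributed algorithm that stabilizes every vector of arrival rates in the interior of $\Lambda$. It has two layers. An access rule decides who attempts, given a weight $W_i$ at each node $i$. A slower mechanism adjusts the weights. The weight $W_i$ is the mean length of a run of successes of $i$, during which all neighbors of $i$ wait. So the size of the weights that an access rule needs is a basic measure of its quality.

We study this size for weights that are constant in time. As in \cite{SST}, nodes attempt whether or not they hold a packet. Node $i$ then has a stationary service rate $s_i=\Pr(i\in\sigma)$, and its queue grows linearly if its arrival rate $\lambda_i$ exceeds $s_i$.

\begin{definition}[Weight requirement]
A weight vector \emph{supports} $\lambda$ if $s_i\ge\lambda_i$ for all $i$. For $\varepsilon\in(0,1)$, the \emph{weight requirement} $W^*(n,\varepsilon)$ of an access rule is the infimum of the numbers $U$ such that, on every graph with at most $n$ nodes, every $\lambda\in(1-\varepsilon)\Lambda$ is supported by some weight vector in $[2,U]^V$.
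\end{definition}

One feature of the rule in \cite{SST} looks wasteful. After a collision all participants fall silent, and contention starts afresh. On the complete graph it therefore takes about $2^n/n$ rounds to find a winner. If each colliding node retried with a fixed probability $q$, the set of contenders would shrink geometrically instead. Our question is what this repair does to the weight requirement.

\subsection{Prior Work}

In continuous time there are no collisions, and the schedule is reversible with a product-form law. This is the basis of the algorithms in \cite{RSS,JSSW}. It also justifies estimating throughput from the maximum independent sets alone when transmissions are long \cite{Liew}. Ni, Tan and Srikant \cite{NTS} keep the product form in discrete time by adding a control phase. Jiang and Walrand \cite{JW} derive one for a protocol with collisions of fixed length. They prove that supporting parameters exist and bound their size by convex optimization.

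The closest works are \cite{SST} and its precursor by Shah and Shin \cite{SS}. Both treat the slotted schedule as non-reversible and compare it with a reversible chain through the Markov chain tree theorem (see also \cite{OC}). The resulting error in log-probabilities is $O(n2^n)$ in \cite{SS} and $n4^n\log2$ in \cite{SST}. Such an error does not affect stability. For the weight requirement, however, it gives only a doubly exponential bound. We know of no published lower bound of that order.

In biophysics, Owen and Horowitz \cite{OH} showed that non-reversible dynamics on $n$ binding sites can have sensitivity exponential in $n$, matching a bound from the tree theorem. They design the transition rates for this purpose. Here the local rule is given, we design only the graph and the demand, and the weights are chosen afterwards to defeat the construction.

Our graphs use three familiar ideas: representing variables by cliques, redundant number systems, and exponentially long reconfiguration sequences in path-like graphs (cf.\ \cite{Wro}).

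\subsection{Our Contribution}

We first observe that the fixed-weight chain of \cite{SST} is in fact reversible, and we give its stationary law. The error $n4^n\log 2$ can be replaced by $n\log2$, and $\log W^*(n,\varepsilon)=O(n/\varepsilon)$.

Our main result is that this depends on the silence after a collision. For every retry probability $q\in(0,1)$, however small, $\log W^*(n,n^{-3})=2^{\Theta(n)}$. The lower bound exhibits one graph and one feasible demand for which \emph{every} weight vector below the threshold fails.

We also study the case of a common weight. Without retries, a large constant weight is nearly optimal on all graphs of a given maximum degree, whatever their size. With retries, no constant weight is, once the degree bound is large enough. On general graphs we determine, up to a constant factor in its double logarithm, the common weight that guarantees $\ell$ successes per slot, for $\ell$ between a large constant and a small multiple of $n$.

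These are worst-case results about constant weights. We make no claim about queue sizes when the weights keep changing with the queues.

\subsection{Organization}

Section \ref{sec:alg} states the rule and the results, and Section \ref{sec:over} outlines the main proof. Section \ref{sec:pre} collects properties of the Markov chain, which are proved in the appendix. Section \ref{sec:thms} derives the theorems from two lemmas about one family of graphs. Section \ref{sec:key} proves those lemmas.

\section{Algorithm and Its Weight Requirement}\label{sec:alg}

Fix $q\in[0,1)$ and weights $W_i\ge2$. Given the outcome of the previous slot, the nodes decide independently. Node $i$ attempts with probability
\begin{enumerate}
\item $1-1/W_i$, if it was successful;
\item $q$, if it collided;
\item $1/2$, if neither it nor any neighbor attempted;
\item $0$, if it was silent and some neighbor attempted.
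\end{enumerate}
For $q=0$ this is the chain of \cite[Section 4.1]{SST}. The neighbors of a successful node are silent in the next slot. Hence the node stays successful until it chooses not to attempt. We call that event a \emph{release}.

The attempt set is a Markov chain that can go from any state to $\emptyset$, and from $\emptyset$ to any state, in one step. It thus has a unique stationary law $\pi$, to which $\Pr$ and $\E$ refer. Let $W_q^*$ be the weight requirement of this rule. Logarithms are natural, and the positive constants $c$ and $C$ depend only on $q$.

\begin{theorem}\label{thm:main}
{\rm (a)} For all $n$ and $\varepsilon\in(0,1)$, we have $\log W_0^*(n,\varepsilon)\le (n\log6)/\varepsilon$.

{\rm (b)} For each $q\in(0,1)$ there are $c,C$ such that, for $n\ge C$ and $0<\varepsilon\le n^{-3}$,
\[
2^{cn}~\le~\log W_q^*(n,\varepsilon)~\le~Cn2^n/\varepsilon .
\]
\end{theorem}

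Now give all nodes the same weight $W$. Let $\Th_q(G,W)=\E|\sigma|$ be the throughput, and let $\alpha(G)$ be the independence number. Lemma \ref{lem:rev} below gives
\begin{equation}\label{eq:q0}
\Th_0(G,W)~\ge~\alpha(G)-\frac{n\log3}{\log W}.
\end{equation}
So without retries, a graph of maximum degree $\Delta$ loses at most a fraction $(\Delta+1)\log3/\log W$ of the optimum.

\begin{theorem}\label{thm:deg}
For each $q\in(0,1)$ there are $c,C$ such that, for every $n\ge C$, some graph $G$ with at most $n$ nodes and maximum degree at most $C$ satisfies
\[
\Th_q(G,W)\le(1-c)\,\alpha(G)\qquad\text{whenever}\quad Cn\le\log W\le2^{cn}.
\]
\end{theorem}

Every large $W$ lies in this range for some $n$. If the degree is unrestricted, almost all of the throughput can be lost.

\begin{theorem}\label{thm:col}
For each $q\in(0,1)$ there are $c,C$ such that the following hold for all integers $\ell,n$ with $C\le\ell\le cn$.

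{\rm (a)} Some graph $G$ with at most $n$ nodes and $\alpha(G)\ge2cn$ satisfies
\[
\Th_q(G,W)\le\ell\qquad\text{whenever}\quad Cn\le\log W\le(n/\ell)^{c\ell}.
\]

{\rm (b)} Every graph $G$ with at most $n$ nodes and $\alpha(G)\ge\ell$ satisfies, for all $W\ge2$,
\[
\Th_q(G,W)~\ge~\ell-\frac{Cn(en/\ell)^\ell}{\log W}.
\]
\end{theorem}

For example, if $\ell$ is a large enough constant, the range in (a) contains $\log W=n^{10}$ for all large $n$. On the same graph and with the same weight, \eqref{eq:q0} gives throughput $\alpha(G)-o(1)$ without retries.

\section{Proof of Theorem \ref{thm:main}: An Overview}\label{sec:over}

The upper bounds follow from an approximate maximum-weight property and a fixed point argument. This section describes the lower bound informally.

\paragraph{A bias.}
Let two independent sets of sizes $k$ and $l$, completely joined to each other, contend for an idle medium. If $q=0$, their odds of winning are $(2^k-1):(2^l-1)$, so the odds cancel around any cycle of sizes. If $q>0$, there are three nearly equal sizes for which they do not cancel. A group of such sets that pass the medium around a cycle then tends to turn in one direction, like a motor.

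\paragraph{Gears.}
We attach the motor to a counter whose states are the maximal independent sets of the graph. Lowering a high digit by one takes exponentially many turns, so the bias is raised to an exponentially large power. We arrange that lowering high digits removes nodes from the schedule. Each removal costs a factor $W$, which the bias overcomes unless $W$ is doubly exponential. The counter can slip only when two large sets release together, and this is much rarer than an ordinary step.

\paragraph{Ruling out tuning.}
The counter needs weights that are large and nearly equal. We add auxiliary nodes, and choose the demand, so that all supporting weight vectors have both properties. The demand also forces the chain to visit maximum independent sets of the counter, which the motor prevents.

\section{Preliminaries: The Schedule Chain}\label{sec:pre}

We write $W(I)=\prod_{i\in I}W_i$ and $W_{\min}=\min_iW_i$. The letters $I,J$ denote independent sets. Constants implicit in $O(\cdot)$ depend only on $q$, and $e^{O(n)}$ denotes a factor between $e^{-Cn}$ and $e^{Cn}$. Lemmas \ref{lem:rev}--\ref{lem:bias} are proved in the appendix.

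\subsection{Stationary Distribution}

Let $\iota(a)$ be the number of nodes outside $a$ that have no neighbor in $a$.

\begin{lemma}\label{lem:rev}
For $q=0$ the chain is reversible, with $\pi(a)\propto2^{\iota(a)}W(\sigma(a))$. Moreover,
\[
\E\log W(\sigma)\ge\max_I\log W(I)-n\log3 .
\]
\end{lemma}

The next lemma is a version, for our rule, of \cite[Lemma 1]{SS}. It counts only the sets below a threshold.

\begin{lemma}\label{lem:mw}
Let $q\in(0,1)$ and $1\le U\le\max_IW(I)$. If exactly $M$ independent sets have $W(I)<U$, then $\E\log W(\sigma)\ge\log U-O(n(M+1))$.
\end{lemma}

\begin{lemma}\label{lem:tune}
Suppose that on $G$ we have $\E\log W(\sigma)\ge\max_I\log W(I)-A$ for all weight vectors. Then each $\lambda\in(1-\varepsilon)\Lambda$ is supported by weights with $\log W_i\le(A+n\log2)/\varepsilon$.
\end{lemma}

\subsection{Excursions and Contests}

We use two standard facts about finite irreducible chains.

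First, the chain watched only on a set $\mathcal A$ of states has stationary law $\pi(\cdot\mid\mathcal A)$. Under that law the mean return time to $\mathcal A$ is $1/\pi(\mathcal A)$.

Second, the tree theorem \cite{AT} says that the stationary probability of a state is proportional to a sum over the spanning trees directed toward it. Each tree contributes the product of its transition probabilities. Hence, if two chains on $M$ states have off-diagonal entries within a factor $\theta$ of each other, their stationary laws are within a factor $\theta^{2M}$.

Let $\cM$ be the family of maximal independent sets of $G$, viewed as attempt sets, and let $P^*$ be the chain watched on $\cM$. Note that $\sigma(a)\in\cM$ implies $a=\sigma(a)$.

An \emph{excursion} is a trajectory that starts in $\cM$ and stops at its first return to $\cM$. Its probability is a product of factors $1/W_i$, $1-1/W_i$, $q$, $1-q$ and $1/2$. Its \emph{coefficient} is the product of the factors of the last three kinds, those from rules 2 and 3.

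For distinct $S,T\in\cM$, let $\gamma(S,T)$ be the sum of the coefficients of the excursions from $S$ to $T$ with exactly $|S\setminus T|$ releases. This is the least possible number of releases. Let $H(S,T)$ be the graph left after deleting $S\cap T$ and its neighbors.

\begin{lemma}\label{lem:exc}
Let $q\in(0,1)$. There is $D=e^{O(n)}$, $D\ge1$, such that the following hold whenever $\eta=D/W_{\min}\le1/2$.
\begin{itemize}
\item[\rm(a)] An excursion from any $S\in\cM$ has at least $j$ releases with probability at most $2\eta^j$. Also $\pi(\cM)\ge1-2\eta$.
\item[\rm(b)] If $j=|S\setminus T|\ge1$, then $\big|P^*(S,T)-\gamma(S,T)/W(S\setminus T)\big|\le3\eta^{j+1}$.
\item[\rm(c)] We have $2^{-n}\le\gamma(S,T)<\infty$. This number depends only on $H(S,T)$ and its subsets $S\setminus T$ and $T\setminus S$.
\end{itemize}
\end{lemma}

Suppose that $H(S,T)$ is complete bipartite, with sides $S\setminus T$ of size $k$ and $T\setminus S$ of size $l$. By (c) we may write
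\[
\Gamma(k,l)=\gamma(S,T)/\gamma(T,S).
\]
Then $\Gamma(k,k)=1$ and $\Gamma(k,l)\Gamma(l,k)=1$.

\begin{lemma}\label{lem:bias}
For each $q\in(0,1)$ there are integers $K\ge100$ and $K_0,K_1,K_2\in[K,1.01K]$, and a number $\rho>1$, such that
\[
\Gamma(K_0,K_1)\,\Gamma(K_1,K_2)\,\Gamma(K_2,K_0)=1/\rho .
\]
\end{lemma}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:deg} and \ref{thm:col}}\label{sec:thms}

Theorem \ref{thm:main}(a) follows from Lemmas \ref{lem:rev} and \ref{lem:tune}. The upper bound in Theorem \ref{thm:main}(b) follows from Lemma \ref{lem:tune} and Lemma \ref{lem:mw} with $U=\max_IW(I)$. Theorem \ref{thm:col}(b) is Lemma \ref{lem:mw} with $U=W^\ell$, because $M+1\le\sum_{j\le\ell}\binom nj\le(en/\ell)^\ell$.

For the remaining claims, fix $q\in(0,1)$ and the constants of Lemma \ref{lem:bias}.

\subsection{Gear Trains}

A \emph{train} is a graph with integer parameters $m\ge3$, $R\ge2$, $N\ge2$ and $2\le h\le m$. We allow $h<m$ only when $R=N=2$. Let the ratios $r_{m-1},r_{m-2},\dots,r_0$ be $2,R,2,R,\dots$ in this order, and put
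\[
d=4R-1,\qquad \Pi=r_0r_1\cdots r_{h-1}.
\]

\paragraph{Nodes.}
There are \emph{registers} $0,\dots,m$. Register $k$ has the set of values $\Z/d\Z$ if $k\le m-2$, the set $\{0,\dots,2N+2\}$ if $k=m-1$, and the set $\{0,\dots,N\}$ if $k=m$. Each value of each register is represented by a \emph{block} of nodes. Blocks have size $K$, with two exceptions.
\begin{itemize}
\item In register $1$, the motor, the values $1$ and $2$ have sizes $K_1$ and $K_2$. All its other values have size $K_0$.
\item In each register $k$ with $h\le k<m$, the value $5$ has size $K+1$.
\end{itemize}
There are also $N$ single nodes $b_1,\dots,b_N$.

\paragraph{Edges.}
A value $u$ of register $k$ and a value $v$ of register $k+1$ are \emph{compatible} if $u=r_kv+e$ for some $e\in\{0,\dots,2r_k-2\}$. This equation is read modulo $d$ when $k\le m-2$.

Two distinct blocks are completely joined if they lie in the same register, or if they lie in consecutive registers and are incompatible. The node $b_j$ is joined to the blocks of value less than $j$ in register $m$, and to the blocks of value less than $2j$ in register $m-1$. There are no other edges.

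\paragraph{States.}
A \emph{state} of the train is an integer vector $x=(x_0,\dots,x_m)$ whose \emph{digits} satisfy
\[
e_k=x_k-r_kx_{k+1}\in\{0,\dots,2r_k-2\}\quad(k<m),\qquad e_m=x_m\in\{0,\dots,N\}.
\]
Let $S(x)$ consist of $b_1,\dots,b_{x_m}$ and the block of value $x_k$ in each register $k$, where $x_k$ is reduced modulo $d$ if $k\le m-2$. Define
\[
\Phi(x)=x_m+\#\{k:~h\le k<m,~x_k\equiv5\!\!\pmod7\}.
\]
Then
\begin{equation}\label{eq:size}
0~\le~|S(x)|-(m+1)K-\Phi(x)~\le~0.01K .
\end{equation}
A \emph{move} is a pair of states that differ in exactly one coordinate.

\begin{lemma}\label{lem:str}
{\rm(a)} The map $x\mapsto S(x)$ is a bijection from the states onto $\cM$.

{\rm(b)} If $x\ne x'$ and $(x,x')$ is not a move, then $|S(x)\setminus S(x')|\ge2K$.

{\rm(c)} Let $(x,x')$ be a move in coordinate $k$, and put $S=S(x)$, $T=S(x')$. Then $|S\setminus T|\le1.01K$. If $k=0$, then $\gamma(S,T)=\gamma(T,S)$. If $k\ge1$, then $x_k'=x_k\pm1$, and $H(S,T)$ is complete bipartite with sides $S\setminus T$ and $T\setminus S$.
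\end{lemma}

A \emph{host} of a train $G$ is a graph that contains $G$ as an induced subgraph, and in which each added node is adjacent to all but at most one node of $G$. In particular, $G$ is a host of itself.

\begin{lemma}\label{lem:key}
There is $C_1=C_1(q)$ with the following property. Let $G$ be a train with $n$ nodes, and run the algorithm on a host of $G$. Suppose that some number $W$ satisfies
\begin{equation}\label{eq:hyp}
\sum_{i\in V(G)}\Big|\log\frac{W_i}W\Big|\le60n
\qquad\text{and}\qquad
C_1n~\le~\log W~\le~\frac{\Pi\log\rho}{2r_0d}.
\end{equation}
The added nodes may have any weights that are at least $2$. Then
\[
\Pr\big(\sigma=S(x)\text{ for some }x\text{ with }\Phi(x)\ge K\big)\le1/W.
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:deg} and \ref{thm:col}(a)}

Let all nodes of a train have a common weight $W$ in the range \eqref{eq:hyp}. By Lemmas \ref{lem:exc}(a) and \ref{lem:key}, outside an event of probability at most $(2D+1)/W$ we have $\sigma=S(x)$ with $\Phi(x)<K$. After enlarging $C_1$, this event contributes at most $1$ to $\E|\sigma|$. Thus \eqref{eq:size} gives
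\begin{equation}\label{eq:th}
\Th_q(G,W)\le(m+3)K .
\end{equation}

\paragraph{Bounded degree.}
Take $R=N=2$, $m=\lfloor n/(15K)\rfloor$ and $h=\lceil m/2\rceil$. Each register has at most $14K$ nodes. So for large $n$ the train has at most $n$ nodes, and its maximum degree is at most $42K+2$.

Consider the state with $e_m=2$, $e_{m-1}=1$ and all other digits equal to $2$. Since $2\cdot5+2\equiv5\pmod7$, it has $x_k\equiv5$ for every $k<m$. Hence $\alpha(G)\ge(m+1)K+m/2$. For large $n$, \eqref{eq:th} gives $\Th_q(G,W)\le(1-1/(3K))\,\alpha(G)$. The upper limit in \eqref{eq:hyp} is $2^h\log\rho/28\ge2^{cn}$. This proves Theorem \ref{thm:deg}.

\paragraph{Unrestricted degree.}
Take
\[
h=m=\lfloor\ell/K\rfloor-3,\qquad N=\lfloor n/(10K)\rfloor,\qquad R=\lfloor n/(20\ell)\rfloor .
\]
By the choice of $c$ and $C$ we may assume that $\ell$ is large and $n/\ell\ge400$. The train has at most $8RKm+(3N+4)K+N\le n$ nodes, and $\alpha(G)\ge N\ge2cn$. By \eqref{eq:th} its throughput is at most $\ell$.

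Finally, $\Pi\ge(2R)^{(m-1)/2}$, $r_0d\le(2R)^2$ and $2R\ge\sqrt{n/\ell}$. So the upper limit in \eqref{eq:hyp} is at least $\frac12(n/\ell)^{(m-5)/4}\log\rho\ge(n/\ell)^{c\ell}$. This proves Theorem \ref{thm:col}(a).

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}

Let $G$ be the train with $R=2$, $N=2K$ and $h=m$, where $m$ is large. In this subsection $n=\Theta(m)$ is the number of its nodes, $V$ is its node set and $\alpha=\alpha(G)$. Some state has $\Phi=2K$. So by \eqref{eq:size}, every maximum independent set of $G$ has $\Phi\ge K$.

\paragraph{The host.}
Add a node $o$, an independent set $Y$ of $L$ nodes, and a clique $Z=\{z_*\}\cup\{z_u:u\in V\}$. Here $L=C_2n$ for a large integer constant $C_2\ge6$. Apart from pairs within $Y$, the only non-adjacent pairs that involve an added node are
\[
\{z_u,u\}\ \ (u\in V),\qquad\{z,o\}\ \ (z\in Z),\qquad\{z_*,y\}\ \ (y\in Y).
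\]
This is a host of $G$ with $2n+2+L\ge8n$ nodes. The pairs $\{z_u,u\}$ and $\{z,o\}$ are maximal independent sets of it.

\paragraph{The demand.}
Put $\beta=1/(100n^2)$ and $\delta=(1-\beta)/(2n+1)\ge1/(3n)$, and let $0<\varepsilon\le\beta/(4n)$. Form a random independent set as follows. It equals each of the $2n+1$ pairs $\{z_u,u\}$ and $\{z,o\}$ with probability $\delta$. With probability $\beta$ it is a fixed maximum independent set of $G$. Let $\lambda$ be $1-\varepsilon$ times its mean indicator vector.

Take any weights that support $\lambda$, and write $p(I)=\Pr(\sigma=I)$ and $W=W_o$. We show that $W$ is doubly exponential in $n$.

\paragraph{Step 1: the demand determines the schedule approximately.}
Let $p_0=\Pr(\sigma\cap Z=\emptyset)$. Since $Z$ is a clique,
\[
p_0+\sum_{z\in Z}(s_z-\lambda_z)=1-(1-\varepsilon)(1-\beta)\le\beta+\varepsilon\le2\beta ,
\]
and every term on the left is nonnegative. Hence $s_{z_u}\le2\delta+2\beta$ and $s_{z_*}\le\delta+2\beta$.

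For $u\in V$ we have $\delta-\beta\le s_u\le p(\{z_u,u\})+p_0$. Therefore $p(\{z_u,u\})\ge\delta-3\beta$, and so $p(\{z,o\})\le\delta+5\beta$ for all $z\in Z$. On the other hand,
\[
\sum_{z\in Z}p(\{z,o\})~\ge~s_o-p_0~\ge~(n+1)\delta-3\beta .
\]
Each of these $n+1$ terms is thus at least $\delta-8n\beta$. Also $s_u\le s_{z_u}+p_0$. By the choice of $\beta$,
\begin{equation}\label{eq:pin}
p(\{z_u,u\})\ge\delta/2,\qquad p(\{z,o\})\ge\delta/2,\qquad s_u\le3\delta\qquad(u\in V,\ z\in Z).
\end{equation}

Let $p_{\max}$ be the probability that $\sigma$ is a maximum independent set of $G$. The size of $\sigma\cap(V\cup\{o\})$ is at most $1$ when $\sigma$ meets $Z$. Otherwise it is at most $\alpha$, with equality only for maximum independent sets of $G$. Comparing its mean with the total demand of $V\cup\{o\}$ gives
\[
(1-\varepsilon)\big(1+\beta(\alpha-1)\big)~\le~1+p_0(\alpha-2)+p_{\max}.
\]
Since $p_0\le\beta+\varepsilon$ and $\beta\alpha\le1$, it follows that
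\begin{equation}\label{eq:pmax}
p_{\max}\ge\beta-\varepsilon\alpha\ge\beta/2 .
\end{equation}

\paragraph{Step 2: the weights of the train are nearly equal.}
In stationarity, runs of successes of a node $i$ begin at the same rate as they end, namely $s_i/W_i$.

From $\{z_u,u\}$ the chain goes to $\{z_u\}$ with probability at least $1/(2W_u)$. In the following slot, with probability $1/4$, node $o$ attempts and $u$ does not. Then $o$ begins a run. The same holds with $u$ and $o$ exchanged. By \eqref{eq:pin},
\[
\frac1W\ge\frac{s_o}{W_o}\ge\sum_{u\in V}\frac{\delta}{16W_u}
\qquad\text{and}\qquad
\frac{3\delta}{W_u}\ge\frac{s_u}{W_u}\ge\frac{\delta}{16W}.
\]
So $\sum_uW/W_u\le48n$ and $W_u\le48W$. Using $\log t\le t$, we obtain
\[
\sum_{u\in V}|\log(W_u/W)|\le n\log48+48n\le60n .
\]

\paragraph{Step 3: the weights are large.}
The nodes of $Y$ have the same neighbors. If one of them is successful, then in the next slot these neighbors are silent, and each node of $Y$ attempts independently with probability at least $1/2$. So periods in which $\sigma$ meets $Y$ end at rate at most $2^{-L}$.

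Such a period begins if the chain goes from $\{z_*,o\}$ to $\{z_*\}$, and then $o$ stays silent while some node of $Y$ attempts. By \eqref{eq:pin} this happens at rate at least $\delta/(16W)$. Hence $W\ge2^L/(48n)$. For large $C_2$ this gives $\log W\ge C_1n$ and $1/W<\beta/2$.

\paragraph{Concluding Theorem \ref{thm:main}.}
If the last inequality in \eqref{eq:hyp} held, Lemma \ref{lem:key} would give $p_{\max}\le1/W<\beta/2$, contrary to \eqref{eq:pmax}. Therefore
\[
\log W_o>2^m\log\rho/28 .
\]
Given a large $\bar n$, take the largest $m$ for which the host has at most $\bar n$ nodes. Then $m=\Theta(\bar n)$ and $\bar n^{-3}\le(8n)^{-3}\le\beta/(4n)$. Thus $\log W_q^*(\bar n,\varepsilon)\ge2^{c\bar n}$ for all $\varepsilon\le\bar n^{-3}$. \qed

\section{Proofs of Lemmas \ref{lem:str} and \ref{lem:key}}\label{sec:key}

\subsection{Proof of Lemma \ref{lem:str}}

For $1\le k<m$ we have $r_{k-1}r_k=2R$ and
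\begin{equation}\label{eq:cover}
x_{k-1}-2Rx_{k+1}=r_{k-1}e_k+e_{k-1}.
\end{equation}
As the two digits vary, the right side takes exactly the values $0,1,\dots,d-1$. Indeed, its maximum is $2r_{k-1}r_k-2=d-1$, and there are no gaps because $2r_{k-1}-2\ge r_{k-1}-1$.

\paragraph{Part (a).}
Each $S(x)$ is a maximal independent set by construction. Conversely, let $S\in\cM$. The nodes of a block have the same neighbors, so $S$ contains each block entirely or not at all. Suppose that $S$ misses some register, and let $k$ be the highest such register. We find a block that can be added to $S$, which is a contradiction.

Suppose first that $k=m$. If $S$ also misses register $m-1$, take the value $N$. If register $m-1$ holds $u$, take $\min(N,\lfloor u/2\rfloor)$. This value is compatible with $u$. It is also at least $j$ for every $b_j\in S$, since such a $j$ has $2j\le u$.

Now let $k<m$. Choose a value compatible with register $k+1$. By \eqref{eq:cover} we can make it compatible with register $k-1$ too, if that register is occupied. When $k=m-1$ and register $m$ holds $v$, the chosen value is at least $2v$. Every $b_j\in S$ has $j\le v$, so these nodes cause no conflict.

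Thus $S$ holds one value in each register, and consecutive values are compatible. Since $2r_k-2<d$, the coordinate $x_k$ is determined by $x_{k+1}$ and the value of register $k$. So the values come from a unique state $x$, and maximality gives $S=S(x)$.

\paragraph{Part (b).}
Suppose that $S(x)$ and $S(x')$ have the same blocks outside register $k$. Then $x_j=x_j'$ for $j>k$. If $1\le k<m$, then $x_{k-1}$ and $x_{k-1}'$ are congruent modulo $d$. By \eqref{eq:cover} they lie in one interval of $d$ integers, so they are equal. If $k=m$ they are equal because register $m-1$ is not reduced. All lower coordinates then agree as well. Hence distinct states that do not form a move differ in at least two blocks.

\paragraph{Part (c).}
For $k<m$, the graph $H(S,T)$ consists of the blocks of register $k$ that are compatible with the neighboring registers. For $k=0$ these all have size $K$, and the claim follows by symmetry.

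For $k\ge1$, the condition $0\le x_{k-1}-r_{k-1}x_k\le2r_{k-1}-2$ allows at most two values of $x_k$, and they are consecutive. By the argument for (b), each compatible block arises from such a value. This settles $1\le k<m$.

For $k=m$, let the two values be $v-1$ and $v$. Then $x_{m-1}=2v$, so register $m-1$ excludes every $b_j$ with $j>v$. Hence $H(S,T)$ is complete bipartite. One side is the block of value $v-1$, and the other is the block of value $v$ together with $b_v$.

In all cases $|S\setminus T|\le\max(K+1,1.01K)=1.01K$. \qed

\subsection{Proof of Lemma \ref{lem:key}}

We identify $x$ with $S(x)$. The first condition in \eqref{eq:hyp} gives $W(I)=e^{O(n)}W^{|I|}$ for every independent set $I$ of $G$. It also shows that the parameter of Lemma \ref{lem:exc}, for the graph $G$, is $\eta=e^{O(n)}/W$. No implicit constant below depends on $C_1$, which we take sufficiently large.

\paragraph{Reduction to moves.}
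Let $P^+$ be the chain of the host watched on $\cM=\cM(G)$, and let $\pi^+$ be its stationary law. Then $\Pr(\sigma=S(x))\le\pi^+(x)$.

While fewer than $2K$ releases have occurred in an excursion, at least two nodes of the initial set are still successful, and they silence all added nodes. So the excursions with fewer than $2K$ releases, and their probabilities, are the same in the host as in $G$. The other excursions have total probability at most
\[
\xi=2\eta^{2K}=e^{O(n)}W^{-2K}.
\]
By Lemma \ref{lem:str}(b), $\xi$ bounds the probability that $P^+$ changes state other than by a move.

Define $\tilde P$ to be $\gamma(S,T)/W(S\setminus T)$ on moves and $P^+$ on all other off-diagonal entries. On a move, Lemmas \ref{lem:exc} and \ref{lem:str}(c) show that $P^+$ and $\tilde P$ are within a factor $1+e^{O(n)}/W$ of each other. In particular the off-diagonal row sums of $\tilde P$ are at most $4\eta<1$. Complete $\tilde P$ to a stochastic matrix, with stationary law $\tilde\pi$. Since $|\cM|\le2^n$, the tree theorem gives
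\begin{equation}\label{eq:cmp}
\Pr(\sigma=S(x))\le\pi^+(x)\le2\tilde\pi(x).
\end{equation}

\paragraph{A potential for the moves.}
By Lemma \ref{lem:str}(c), a move that raises $x_k$ from $v$ to $v+1$, with $k\ge1$, has $\gamma(S,T)/\gamma(T,S)=\Gamma(|S\setminus T|,|T\setminus S|)$. This number depends only on $k$ and $v$. Call it $\Gamma_k(v)$, and put
\[
\nu_k(v)=\prod_{i=0}^{v-1}\Gamma_k(i),\qquad\mu(x)=W(S(x))\prod_{k=1}^m\nu_k(x_k).
\]
Then $\kappa(x,x')=\mu(x)\tilde P(x,x')$ is symmetric on moves.

In register $1$, any $d$ consecutive factors have product $1/\rho$, and at most three of them differ from $1$. So $\nu_1(v)=e^{O(1)}\rho^{-v/d}$. For $2\le k<m$, the function $\nu_k$ takes only the values $1$ and $\Gamma(K,K+1)$. Finally $\nu_m(v)=\Gamma(K,K+1)^v$. Since $x_1=x_0/r_0+O(1)$, we obtain
\begin{equation}\label{eq:mu}
\mu(x)=e^{O(n)}\,W^{|S(x)|}\,\rho^{-x_0/(r_0d)}.
\end{equation}

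\paragraph{Counting down.}
Let $x\ne0$, and let $k$ be the least index with $e_k>0$. A \emph{sweep} lowers $x_k,x_{k-1},\dots,x_0$ by one each, in this order. Lowering $x_j$ takes one from the positive digit $e_j$. If $j\ge1$, it also raises $e_{j-1}$ from $0$ to $r_{j-1}\le2r_{j-1}-2$. So every step is a move. Repeated sweeps lead from $x$ to $0$ without repeating a state. We call this path the \emph{descent} from $x$.

Call a sweep \emph{long} if $k\ge h$. Only long sweeps change $\Phi$. We claim that any initial part of a sweep lowers $\Phi$ by at most $1$. This is clear if $h=m$.

If $h<m$, then $x_j=2x_{j+1}$ for all $j<k$ before the sweep. Suppose that such a register $j\ge h$ leaves the value $5$. Then $x_{j+1}\equiv6\pmod7$, so $j+1<m$ because $x_m\le2$. Hence register $j+1$ entered the value $5$ in the preceding step. Thus every loss in $\Phi$ after the first step directly follows a gain, which proves the claim.

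A long sweep starts only when $x_0=\Pi x_h$, and every sweep lowers $x_0$ by exactly one. Let $x'$ lie on the descent from $x$, and let $t$ be the number of long sweeps begun on the way. Then
\[
\Phi(x')\ge\Phi(x)-t,\qquad x_0-x_0'\ge\max(t-1,0)\,\Pi .
\]
By \eqref{eq:hyp}, $\rho^{\Pi/(r_0d)}\ge W^2$. Together with \eqref{eq:size}, \eqref{eq:mu} and $K\ge100$, this gives
\begin{equation}\label{eq:down}
\frac{\mu(x)}{\mu(x')}~\le~e^{O(n)}\,W^{t+0.01K-2(t-1)}~\le~e^{O(n)}\,W^{0.03K-t}.
\end{equation}
For $x'=0$ we have $t\ge\Phi(x)$, because $\Phi(0)=0$.

\paragraph{Bounding the effect of slips.}
Put $f=\tilde\pi/\mu$. We claim that every move $(x',x'')$ satisfies
\begin{equation}\label{eq:cur}
f(x')-f(x'')\le\xi/\kappa(x',x'').
\end{equation}
We may assume that $f(x')>f(x'')$. Let $\mathcal A=\{y:f(y)\ge f(x')\}$. The net stationary flow out of $\mathcal A$ along moves is
\[
\sum\kappa(y,y')\big(f(y)-f(y')\big),
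\]
summed over the moves with $y\in\mathcal A$ and $y'\notin\mathcal A$. It equals the net flow into $\mathcal A$ along the other transitions, so it is at most $\xi$. All terms of the sum are positive, and \eqref{eq:cur} follows.

\paragraph{Concluding Lemma \ref{lem:key}.}
Let $\Phi(x)\ge K$. Sum \eqref{eq:cur} along the descent from $x$, which has fewer than $2^n$ steps, and use $\tilde\pi(0)\le1$. By Lemmas \ref{lem:exc}(c) and \ref{lem:str}(c), $\kappa(x',x'')\ge e^{-O(n)}W^{-1.01K}\mu(x')$. Hence \eqref{eq:down} yields
\[
\tilde\pi(x)~\le~\frac{\mu(x)}{\mu(0)}+\xi\sum\frac{\mu(x)}{\kappa(x',x'')}
~\le~e^{O(n)}\big(W^{-0.97K}+W^{-2K+1.01K+0.03K}\big).
\]
For large $C_1$ the right side is at most $2^{-n-1}/W$. Applying \eqref{eq:cmp} and summing over $x$ completes the proof. \qed

\section{Discussion}

The silence that follows a collision in the rule of \cite{SST} makes the schedule reversible, and it keeps the logarithm of the weight requirement polynomial in $n$ and $1/\varepsilon$. A rule that retries can still serve every demand in the interior of the capacity region. In the worst case, however, it needs doubly exponential weights, the order given by the tree theorem.

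Two questions remain open. Our lower bound against all weight vectors uses load $1-n^{-3}$, and we do not know whether it holds at a constant load below $1$. Also, weights that vary in time could escape the bound by alternating between schedules. We do not know whether weights driven by the queues do so.

\appendix

\section{Properties of the Markov Chain in Section \ref{sec:pre}}

Throughout, $B=(2/(1-q))^{2n}$.

\subsection{Proof of Lemma \ref{lem:rev}}

The computation is the usual one for reversible parallel dynamics (cf.\ \cite{KV}). For $q=0$, a transition from $a$ to $a'$ is possible exactly when no edge joins a node of $a$ to a node of $a'$. This condition is symmetric, and it implies $a\cap a'\subseteq\sigma(a)$. The probability of the transition is
\[
P(a,a')=2^{-\iota(a)}\prod_{i\in\sigma(a)\setminus a'}\frac1{W_i}\prod_{i\in a\cap a'}\Big(1-\frac1{W_i}\Big).
\]
Therefore $2^{\iota(a)}W(\sigma(a))P(a,a')=\prod_{i\in a\cap a'}(W_i-1)$, which is symmetric in $a$ and $a'$. This proves reversibility and the formula for $\pi$.

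The normalizing constant is at least $\max_IW(I)$, and $\sum_a2^{\iota(a)}\le\sum_a2^{n-|a|}=3^n$. So $\E[1/W(\sigma)]\le3^n/\max_IW(I)$. Jensen's inequality gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:mw}}

Start from any $a$ with $\sigma(a)=I$. The probability that $\sigma=J$ two slots later lies between
\[
\frac{1}{B\,W(I\setminus J)}\qquad\text{and}\qquad\frac{2^n}{W(I\setminus J)}.
\]
For the lower bound, let the next two attempt sets be $I\cap J$ and $J$. Apart from the releases of $I\setminus J$, each decision required has probability at least $(1-q)/2$. For the upper bound, every node of $I\setminus J$ must release in one of the two slots.

Put $f(I)=\Pr(\sigma=I)/W(I)$. The stationary two-step flow from $I$ to $J$ is then $e^{O(n)}f(I)W(I\cap J)$. List the independent sets as $I_1,I_2,\dots$ in decreasing order of $f$. The flows into and out of $\{I_1,\dots,I_k\}$ are equal, and $W(I\cap J)$ is symmetric. Hence $f(I_k)\le e^{O(n)}f(I_{k+1})$.

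One of the first $M+1$ sets has $W(I)\ge U$, and so $f(I)\le1/U$. It follows that
\[
\E[1/W(\sigma)]=\sum_If(I)\le2^ne^{O(nM)}/U .
\]
Now apply Jensen's inequality. \qed

\subsection{Proof of Lemma \ref{lem:tune}}

Write $y_i=\log W_i$, and fix $\bar y>(A+n\log2)/\varepsilon$. The service vector $s(y)$ is continuous. By Brouwer's theorem, some $y$ in the box $[\log2,\bar y]^V$ equals the projection of $y+\lambda-s(y)$ onto the box.

At this point $s_i>\lambda_i$ implies $y_i=\log2$, and $s_i<\lambda_i$ implies $y_i=\bar y$. The first implication gives $y\cdot(s-\lambda)\le n\log2$. With $F=\max_I\sum_{i\in I}y_i$, we get
\[
F-A~\le~y\cdot s~\le~(1-\varepsilon)F+n\log2 .
\]
So every $y_i$ is at most $F\le(A+n\log2)/\varepsilon<\bar y$. The second implication now gives $s\ge\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:exc}}

Let $w(\omega)$ and $t(\omega)$ be the coefficient and the length of an excursion $\omega$ from $S$. We first show that, for a suitable $D=e^{O(n)}$ and all $j\ge1$,
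\begin{equation}\label{eq:coef}
\sum_{\omega\text{ with }j\text{ releases}}n\,t(\omega)\,w(\omega)\le D^j.
\end{equation}

Fix the length $t$ and the set of $j$ node--slot pairs at which releases occur. There are at most $(nt)^j/j!$ such sets. Consider the process in which successful nodes release at these pairs and at no others. An excursion with this set of releases has probability $w(\omega)$ in that process.

In two consecutive slots with no prescribed release, the process goes from any $a$, through $\sigma(a)$, to a member of $\cM$ with probability at least $1/B$. Before slot $t$ there are at least $t/2-1-j$ disjoint such pairs of slots. So these excursions have total coefficient at most $2^{j+1}e^{-t/(2B)}$.

Since $t^{j+1}\le(j+1)!\,(4B)^{j+1}e^{t/(4B)}$, the left side of \eqref{eq:coef} is at most
\[
(2n)^{j+1}\sum_{t\ge1}\frac{t^{j+1}}{j!}\,e^{-t/(2B)}~\le~(j+1)(2n)^{j+1}(4B)^{j+2}.
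\]
This proves \eqref{eq:coef}.

An excursion with $j$ releases has probability at most $w(\omega)W_{\min}^{-j}$, and an excursion without releases has length one. Summing \eqref{eq:coef} over $j$ gives the first claim in (a). It also bounds the mean return time to $\cM$ by $1+2\eta$, which gives the second.

For (b), an excursion from $S$ to $T$ with exactly $j=|S\setminus T|$ releases has one release at each node of $S\setminus T$. Its probability is $w(\omega)/W(S\setminus T)$ times a factor between $1-nt(\omega)/W_{\min}$ and $1$. By \eqref{eq:coef}, dropping that factor changes the total by at most $\eta^{j+1}$. Excursions with more releases contribute at most $2\eta^{j+1}$.

For (c), finiteness follows from \eqref{eq:coef}, and the excursion $S,\,S\cap T,\,T$ has coefficient at least $2^{-n}$. In every excursion counted by $\gamma(S,T)$, the set $S\cap T$ stays successful and its neighbors stay silent. What remains is an excursion in $H(S,T)$ with the same coefficient. \qed

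\subsection{Proof of Lemma \ref{lem:bias}}

\paragraph{A formula for $\Gamma$.}
Let the complete bipartite graph have sides $X$ and $Y$, of sizes $k$ and $l$. Consider an excursion from $X$ to $Y$ with exactly $k$ releases, and split it at the first slot in which all of $X$ is silent. Up to and including that slot, $Y$ is silent and all $k$ releases occur. So the first part has a total coefficient $g(k)$ that does not depend on $l$. The second part starts from $\emptyset$ and has no release. Its total coefficient is the probability that the process without releases ends at $Y$.

To compute this probability, give each node an independent lifetime that exceeds $t$ with probability $q^t/2$, for $t=0,1,\dots$. This is the number of consecutive slots in which the node attempts while both sides keep colliding. The side with the strictly larger maximum lifetime takes the medium and then fills up. After a tie, the contest starts again from $\emptyset$.

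Let $\Psi(l,k)$ be the probability that the maximum of $l$ lifetimes strictly exceeds the maximum of $k$ others. Then $Y$ wins with probability $\Psi(l,k)/(\Psi(l,k)+\Psi(k,l))$, and
\begin{equation}\label{eq:Gam}
\Gamma(k,l)=\frac{g(k)}{g(l)}\cdot\frac{\Psi(l,k)}{\Psi(k,l)} .
\end{equation}
The factors $g$ cancel around a cycle.

\paragraph{Large blocks.}
We use the standard limit for maxima of geometric variables (cf.\ \cite{BO}). Fix $x,y>0$, put $k=\lfloor2xq^{-u}\rfloor$ and $l=\lfloor2yq^{-u}\rfloor$, and let the integer $u$ tend to infinity. The maximum of $k$ lifetimes, minus $u$, converges in law to an integer variable with distribution function $t\mapsto e^{-xq^t}$. Hence $\Psi(l,k)$ tends to
\[
\psi(y,x)=\sum_{t\in\Z}\big(e^{-xq^t}-e^{-xq^{t-1}}\big)\big(1-e^{-yq^t}\big)>0 .
\]
The series converges locally uniformly when $x$ and $y$ have positive real parts. So $\theta(y,x)=\psi(y,x)/\psi(x,y)$ is real analytic on $(0,\infty)^2$. Shifting $t$ shows that $\theta(qy,qx)=\theta(y,x)$.

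As $y\to0$ we have $\psi(1,y)\to1$. Dominated convergence then gives
\begin{equation}\label{eq:chi}
\frac{\theta(y,1)}y~\longrightarrow~\chi=\sum_{t\in\Z}(q^t-q^{t+1})\,e^{-q^t}.
\end{equation}
This is a strict lower Riemann sum for $\int_0^\infty e^{-v}\,dv$, so $0<\chi<1$.

\paragraph{The odds do not cancel.}
Suppose that $\theta(y,x)\theta(z,y)\theta(x,z)=1$ for all $x,y,z\in(1,1.005)$. By analyticity the identity holds for all positive $x,y,z$. With the invariance under scaling by $q$, it gives $\theta(q^j,1)=\theta(q,1)^j$ for all $j\ge1$. By \eqref{eq:chi}, the powers of $\theta(q,1)/q$ then converge to $\chi\in(0,1)$, which is impossible.

So some triple in $(1,1.005)^3$ has a product different from $1$. For large $u$, put $K=\lfloor2q^{-u}\rfloor\ge100$. The three corresponding sizes lie in $[K,1.01K]$, and by \eqref{eq:Gam} their cyclic product of $\Gamma$ differs from $1$. Reversing their order if necessary makes it smaller than $1$. \qed

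\end{document}
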